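# Tuning-Free Error Feedback With Hessian-Corrected Momentum: Linear Speedup and an $o(T^{-1/3})$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized error feedback with Hessian-corrected momentum is known to converge at the rate $\mathcal O(T^{-1/3}\log T)$ without knowledge of problem parameters. That bound has no linear speedup in the number $n$ of clients, and its $T^{-1/3}$ terms deteriorate with compression. Under the same assumptions and per-round budget, we give a method whose gradient norm, after a burn-in, has leading term $(\sigma_g(L+\sigma_h)\Delta_T/(nT))^{1/3}$. Here $\Delta_T$ is at most the initial gap and tends to zero. The method knows none of the problem parameters, the compression level or the horizon. It matches the leading term of tuned methods up to an absolute constant, and on every fixed problem it converges as $o(T^{-1/3})$, with summable cubed gradient norms. A lower bound shows that this summability is the exact limit for zero-respecting methods. Both results extend to heavy-tailed noise, whose index the method need not know.

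## 1. Introduction

When many clients train one model, sending gradients can cost more than computing them. Compression reduces this cost, and error feedback [18, 23] corrects the bias it creates. Momentum lets error feedback work with single samples [8], and normalization [6, 17] makes it less sensitive to the stepsize.

For smooth nonconvex problems, an ε-stationary point costs $\Theta(\varepsilon^{-4})$ stochastic gradients in the worst case [2, 9]. Stochastic Hessian-vector products lower this to $\Theta(\varepsilon^{-3})$ [1, 22, 24].

Sadiev et al. [19] combined these tools in ‖EF21-SGDM-HES‖. In the notation of Section 2, for $\alpha\le1/2$ and up to initialization terms, their Theorem 2 reads

$$\mathbb E\|\nabla f(\tilde x_T)\|\lesssim\frac1{T^{1/3}}\left[\frac{\Delta}{\gamma_0}+\Big(\gamma_0L+\frac{\sigma_g+\gamma_0\sigma_h}{\sqrt n}\Big)\log T+\frac{\sigma_g+\gamma_0(L+\sigma_h)}{\alpha}\right].\tag{1}$$

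The stepsize scale $\gamma_0$ is arbitrary, but a poor choice multiplies the bound. Even the best choice leaves a complexity of order $\alpha^{-3}\varepsilon^{-3}$, however many clients there are. Tuned variance-reduced methods [8, 13] avoid these losses, but need the problem parameters.

This leads to the following question:

*Can a method that knows no parameter match tuned error feedback, and can it converge faster than $T^{-1/3}$ on every fixed problem?*

We show that one method does both, and we determine how much faster than $T^{-1/3}$ a zero-respecting method can be.

## 2. Preliminaries

**Problem formulation.** The clients and a server minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $x^0$. No bound depends on $d$, and the proofs also hold in $\ell^2(\mathbb N)$.

In one *round*, each client computes at most one stochastic gradient and one stochastic Hessian-vector product, and uploads at most one compressed vector. Server broadcasts are uncompressed. This is the cost of one iteration in [19]. Samples are fresh and independent. The server's output after $t$ rounds is $\hat x_t$. The letters $C,c$ denote positive absolute constants, and $C$ may change between occurrences.

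**Assumptions.**

**Assumption 1** *Each $f_i$ is twice differentiable with $L$-Lipschitz gradient, and $f(x^0)-\inf f\le\Delta$, where $L,\Delta>0$.*

**Assumption 2** *The oracles $\nabla f_i(x;\xi)$ and $\nabla^2f_i(x;\xi)$ are unbiased. For some $p\in(1,2]$ and all $x,u$,*
$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^p\le\sigma_g^p,\qquad \mathbb E\|(\nabla^2f_i(x;\xi)-\nabla^2f_i(x))u\|^p\le\sigma_h^p\|u\|^p.$$

**Assumption 3 (Contractive compression)** *For some $\alpha\in(0,1]$, every compressor call satisfies $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$, conditionally on the past. Different clients may use correlated compressors.*

The assumptions of [19] imply these with $p=2$. As in [1], the oracles need not be derivatives of a common sample function. We allow $\sigma_h=\infty$, with the convention $0\cdot\infty=0$. Put

$$\kappa=\frac{p-1}p,\qquad H=\sigma_h+2L,\qquad M=\min\{n,H/L\},\qquad\Lambda=2\log(2M).$$

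Table 1: Rounds needed for $\mathbb E\|\nabla f\|\le\varepsilon$ when $p=2$, omitting constants and start-up costs. The last row also has an additive term $\tilde{\mathcal O}(\sigma_g^2/(n\varepsilon^2))$. The mean-square smoothness constant $L_{\rm ms}$ plays the role of $H$.

| Method | Work | Needs parameters | Complexity |
|---|---|---|---|
| MoTEF-VR | Islamov et al. [13] | yes | $\frac{\sigma_gL_{\rm ms}\Delta}{n\varepsilon^3}+\frac{L_{\rm ms}\Delta}{\alpha\varepsilon^2}$ |
| ‖EF21-SGDM-HES‖ | Sadiev et al. [19] | no | $\tilde{\mathcal O}\Big(\big(\frac\Delta{\gamma_0}+\frac{\sigma_g+\gamma_0H}{\alpha}\big)^3\varepsilon^{-3}\Big)$ |
| ‖EF21-HES-CERT‖ | **This work** | no | $\frac\Delta n\min\big\{\frac{\sigma_gH}{\varepsilon^3},\frac{\sigma_g^2L}{\varepsilon^4}\big\}+\frac{\Lambda L\Delta}{\alpha\varepsilon^2}$ |

## 3. New method and upper bounds

The method ‖EF21-HES-CERT‖ makes short runs of normalized EF21 with Hessian-corrected momentum. It keeps a run only if a test certifies that $f$ decreased. Hyperparameter choices gain credit when they succeed and lose it when they fail, and the fastest choice with credit left is always used. As a result, a constant fraction of the runs succeed, however many choices there are.

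The method works in epochs $j=1,2,\dots$, with
$$b=2^j,\qquad N=j^22^j,\qquad\tau_j=(1+1/j)/64.$$
An *arm* is a triple $(\ell,r,\eta)$ of a run length, an accumulation count and a momentum parameter:
$$\ell\in\{\gamma_02^k:|k|\le j^2\},\qquad r\in\{2^k:0\le k\le j\},\qquad\eta\in\{0\}\cup\{2^{-k}:0\le k\le2j\}.$$
Client $i$ stores vectors $v_i,g_i$, and the server maintains $g=\frac1n\sum_ig_i$. We use the following routines, in which all $q_{i,s}$ are fresh and uniform on $[0,1]$.

- **Sync$(m)$.** For $m$ rounds, each client uploads $\mathcal C(v_i-g_i)$ and adds it to $g_i$.
- **Probe$(x,y)$.** Each client sets $g_i=0$ and $v_i=\frac1b\sum_{s=1}^b\nabla f_i\big(x+\frac{s-q_{i,s}}b(y-x);\xi_{i,s}\big)$. Then Sync$(b)$ is executed.
- **Norm$(w)$** is the median of $\|g\|$ over $2j+1$ executions of Probe$(w,w)$.
- **Drop$(z,y)$** is the median of $\langle g,z-y\rangle$ over $2j+1$ executions of Probe$(z,y)$. It estimates $f(z)-f(y)$.

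**Algorithm 1** Run$(z;\ell,r,\eta)$

1. Set $K=N/r$, $\gamma=\ell/K$ and $x_0=z$. Execute Probe$(z,z)$.
2. For $k=0,\dots,K-1$:
   - The server sets $x_{k+1}=x_k+d_k$, where $d_k=-\gamma g/\|g\|$ (zero if $g=0$).
   - Over $r$ rounds, each client computes
   $$v_i\leftarrow(1-\eta)\Big(v_i+\frac1r\sum_{s=1}^r\nabla^2f_i(x_k+q_{i,s}d_k;\hat\xi_{i,s})d_k\Big)+\frac\eta r\sum_{s=1}^r\nabla f_i(x_{k+1};\xi_{i,s}).$$
   - Execute Sync$(r)$.
3. Return $y=x_K$ and a point $w$ drawn uniformly from $x_0,\dots,x_{K-1}$.

The server keeps a *pool* of candidate outputs and a *path*. The path is a list of links $(z,y,\ell)$, each starting where the previous one ends. The empty path ends at $x^0$. The *cap* is the larger of $\gamma_0$ and twice the largest $\ell$ on the path.

**Algorithm 2** ‖EF21-HES-CERT‖

**Input:** $x^0$ and any $\gamma_0>0$. Start with pool $\{x^0\}$, an empty path and output $x^0$. In epoch $j$:

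1. Evaluate Norm at every pool point, and let $\hat G$ be the smallest value.
2. Retest the links in order. At the first link with Drop$(z,y)<\tau_j\hat G\ell$, delete it and all later links.
3. Give every arm $2j$ credits.
4. Perform $60j^5$ *trials*:
   - Among arms with positive credit and $\ell\le$ cap, take one with the largest $\ell$. If there is none, skip the trial.
   - From the end $z$ of the path, compute $(y,w)=$ Run$(z;\ell,r,\eta)$. Evaluate Drop$(z,y)$ and Norm$(w)$ once each.
   - If Drop$(z,y)\ge\tau_j\hat G\ell$, append the link $(z,y,\ell)$.
   - The trial *succeeds* if a link was appended or Norm$(w)\le\hat G/2$. The arm gains one credit on success and loses one otherwise.
   - Add $w$ to the pool and set $\hat G\leftarrow\min\{\hat G,\text{Norm}(w)\}$.
5. Idle until the epoch has lasted $1100j^72^j$ rounds. Make the pool point attaining $\hat G$ the new output.

To state the guarantee, define

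$$\eta(\varepsilon)=\min\Big\{1,\frac{H\varepsilon}{L\sigma_g}\Big\},\qquad r(\varepsilon)=\max\Big\{\frac\Lambda\alpha,\ \frac{\eta(\varepsilon)}n\Big(\frac{\sigma_g}\varepsilon\Big)^{1/\kappa}\Big\},\qquad\phi(\varepsilon)=\frac{\varepsilon^2}{L\,r(\varepsilon)},\tag{2}$$

with $\eta(\varepsilon)=1$ if $\sigma_g=0$. Up to constants, $\phi(\varepsilon)$ is the decrease of $f$ per round that a tuned run achieves while the gradient norm is of order ε. Let $\zeta=\frac1n\sum_i\|\nabla f_i(x^0)\|$ and

$$\chi=2+\frac{\sqrt{\Delta/L}}{\gamma_0}+\frac{\sigma_g+\zeta}{\sqrt{L\Delta}},\qquad T_0=C\Big(\frac\Lambda\alpha\log^9\frac{2\Lambda}\alpha+\frac{L\gamma_0^2}\Delta+\exp\big(C\sqrt{\log\chi}\big)\Big).$$

**Theorem 1 (Convergence of ‖EF21-HES-CERT‖)** *Let Assumptions 1–3 hold and let $T\ge T_0$. With probability at least $1-1/T$, there are numbers $\Delta_t\in[0,\Delta]$ with*
$$\Delta_t\to0\qquad\text{and}\qquad\sum_{t\ge T}\frac{\Delta_t}t\le\Delta$$
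*such that, simultaneously for all $t\ge T$,*
$$\|\nabla f(\hat x_t)\|\le C\left(\phi^{-1}\Big(\frac{\Delta_t}t\Big)+\frac{\sigma_g\log^6t}{(nt)^\kappa}\right).\tag{3}$$
*Moreover, for every $t\ge T_0$, the expectation $\mathbb E\|\nabla f(\hat x_t)\|$ obeys (3) with Δ in place of $\Delta_t$.*

For $p=2$, inequality (3) becomes

$$\|\nabla f(\hat x_t)\|\le C\left(\min\Big\{\Big(\frac{\sigma_gH\Delta_t}{nt}\Big)^{1/3},\Big(\frac{\sigma_g^2L\Delta_t}{nt}\Big)^{1/4}\Big\}+\sqrt{\frac{\Lambda L\Delta_t}{\alpha t}}+\frac{\sigma_g\log^6t}{\sqrt{nt}}\right).$$

Unlike in (1), the leading term has linear speedup and contains no logarithm, no α and no $\gamma_0$. The scale $\gamma_0$ and the heterogeneity ζ affect only $T_0$. A very small $\gamma_0$ is cheap, because $T_0$ grows more slowly than any power of $1/\gamma_0$.

**Corollary 2** *Let $\nu=1+1/\kappa$ if $\sigma_h<\infty$, and $\nu=2+1/\kappa$ otherwise. On every problem satisfying Assumptions 1–3,*
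$$\sum_{t\ge1}\|\nabla f(\hat x_t)\|^\nu<\infty\quad\text{almost surely},$$
*and $\|\nabla f(\hat x_t)\|=o(t^{-1/\nu})$ both almost surely and in expectation. In the setting of (1), $\nu=3$.*

By contrast, the output in (1) equals $x^0$ with probability at least $1/(3T^{1/3})$. Its expected gradient norm is therefore $\Omega(T^{-1/3})$ whenever $\nabla f(x^0)\ne0$.

## 4. Lower bounds

Let $x^0=0$. A party *knows* a coordinate once that coordinate is nonzero in an oracle answer or a message it has received. A method is *zero-respecting* if each party's queries, transmitted vectors and outputs are supported on coordinates it knows. Local steps are allowed. Algorithm 2 and the method of [19] are of this type.

Let $\eta_0,r_0,\phi_0$ be given by (2) with $H$ replaced by $\sigma_h$ and Λ by $1$.

**Theorem 3 (Lower bound on the convergence curve)** *Fix $n\ge2$, $\alpha\in(0,1]$, $p\in(1,2]$, $L,\Delta,\sigma_g,\sigma_h\in(0,\infty)$ and $T\le\infty$. Let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$ satisfy*
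$$\sum_{t\le T}\phi_0(\varepsilon_t)\le\Delta,\qquad\varepsilon_1\max\{\varepsilon_1/L,\ \sigma_g/\sigma_h\}\le\Delta.$$
*There is a problem satisfying Assumptions 1–3 on which every zero-respecting method has, with probability at least $1/2$,*
$$\|\nabla f(\hat x_t)\|\ge c\,\varepsilon_t\quad\text{for all }t\le T.$$
*The problem is finite-dimensional if $T<\infty$, and is posed on $\ell^2(\mathbb N)$ otherwise.*

In Theorem 1, the sequence $\varepsilon_t=\phi^{-1}(\Delta_t/t)$ satisfies $\sum_t\phi(\varepsilon_t)\le\Delta$, so the two theorems have the same form. If $\sigma_h\ge L$, the noise parts of φ and $\phi_0$ agree within a factor $3$. The compression parts differ by the factor Λ, which is constant when $\sigma_h=\mathcal O(L)$.

For $p=2$ we have $\phi_0(\varepsilon)\asymp\varepsilon^3$ as $\varepsilon\to0$. Corollary 2 and Theorem 3 thus give an exact criterion. *One problem can force a nonincreasing curve $(\varepsilon_t)$, up to a constant factor, on all zero-respecting methods if and only if $\sum_t\varepsilon_t^3<\infty$.* For example, $t^{-1/3}\log^{-a}(t+1)$ can be forced exactly when $a>1/3$.

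## 5. Conclusion

Error feedback with Hessian-corrected momentum can attain the optimal leading term without tuning, and can converge strictly faster than $T^{-1/3}$ on each fixed problem.

The results have limits. The guarantee starts at $T_0$, the constants are large, and we make no empirical claim. Samples are accumulated over rounds between model updates, and the server stores $\mathcal O(\log^6t)$ vectors. The lower bound covers zero-respecting methods only. We do not claim optimality of the factors Λ and $\log^6t$, or of the dependence on $H$ when $\sigma_h\ll L$.

## Appendix A. Related work

**Error feedback.** Algorithm 1 is the iteration of [19] with constant parameters, independent interpolation points, and the accumulation and repeated compression of NEOLITHIC [12]. The follow-up [20] treats five momentum variants, and its $T^{-1/3}$ terms still contain α. Linear speedup with variance reduction is known for tuned methods [8, 13].

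**Second-order momentum.** Hessian corrections appear in [1, 24], and random interpolation in [22]. The single-node complexity under heavy tails is studied in [21].

**Parameter-free methods.** Validating candidates goes back to [9]. Grid search with validation matches tuned SGD up to logarithmic factors [3, 26], and [16] adapts to the rate exponent on one node.

The closest adaptive result is that of Jiang [15], also on one node and without compression. It uses median estimates of the gradient norm and attains the tuned complexity when Δ is known. Otherwise it pays a factor of about $1+|\log\Delta|$. It also shows that some cost for an unknown scale is unavoidable; in Theorem 1 that cost is additive. Unlike our result, it has no $\log t$ on the statistical term and allows two different moment orders.

Our acceptance test follows stochastic trust-region methods [5]. Function differences are estimated by random points on a segment, as in [7]. Growing the scale from a small initial value is in the spirit of [14].

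**Asymptotic rates.** Little-$o$ bounds for deterministic nonconvex methods are given in [10]. Hinder and Jiang [11] study asymptotic lower bounds and give a parameter-free stochastic method with an $o(T^{-1/2})$ rate in the convex setting.

**Lower bounds.** We use the chain of [4], the random masking of [1, 2], and the odd–even split and shared compressor randomness of [12]. To bound a whole curve, we let the scale vary along the chain.

## Appendix B. Our contributions

- **New method.** Credits select hyperparameters at a constant-factor cost. Retesting with slowly decreasing thresholds preserves true progress across epochs and removes false progress.
- **No parameter knowledge.** The method is given none of $L,\Delta,\sigma_g,\sigma_h,\alpha,p,T$. Its leading term is optimal among zero-respecting methods for $\sigma_h\ge L$. Its compression term depends on $\sigma_h$ only logarithmically.
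- **Exact rate.** Cube-summability is achievable and cannot be improved by zero-respecting methods.
- **Weaker assumptions.** Infinite variance is allowed. The case $\sigma_h=\infty$ also improves the $\mathcal O(T^{-1/4}\log T)$ bound of [19, Theorem 1] to $o(T^{-1/4})$.

## Appendix C. Technical Lemmas

**Basic Facts.** Martingale differences $X_k$ satisfy the von Bahr–Esseen type inequality [25]
$$\mathbb E\Big\|\sum_kX_k\Big\|\le2\Big(\sum_k\mathbb E\|X_k\|^p\Big)^{1/p}.\tag{4}$$
To prove it, note that $\big\|\|x\|^{p-2}x-\|y\|^{p-2}y\big\|^2\le4\|x-y\|^{2p-2}$. For fixed norms the left side is affine in $\langle x,y\rangle$ and the right side is concave, so only the elementary collinear case needs checking. Integration gives $\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2\|y\|^p$. Induction and Jensen's inequality give (4).

The normalized step $d=-\gamma g/\|g\|$, with $d=0$ if $g=0$, satisfies
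$$f(x+d)\le f(x)-\gamma\|\nabla f(x)\|+2\gamma\|g-\nabla f(x)\|+L\gamma^2/2.\tag{5}$$
This is the descent inequality of [6]. It follows from smoothness, $\langle\nabla f(x),d\rangle\le-\gamma\|g\|+\gamma\|g-\nabla f(x)\|$, and the triangle inequality.

By Assumption 3 and Jensen's inequality, Sync$(m)$ multiplies $\mathbb E\|v_i-g_i\|$ by at most $\exp(-\alpha m/2)$. Assumption 1 gives $\|\nabla f(x^0)\|\le\sqrt{2L\Delta}$.

Finally, $r(\varepsilon)\ge1$ is continuous and nonincreasing. Hence φ, with $\phi(0)=0$, is an increasing bijection of $[0,\infty)$, and
$$\phi^{-1}(y)\ge\sqrt{Ly},\qquad\phi^{-1}(Ay)\le\sqrt A\,\phi^{-1}(y)\quad(A\ge1).\tag{6}$$

## Appendix D. Upper Bounds

At most $10j^6$ trials precede epoch $j$. The epoch therefore evaluates at most $141j^6$ *tests* (Norm or Drop), each taking at most $6jb$ rounds. Its runs take at most $240j^7b$ rounds, so it fits in $1100j^72^j$ rounds. It has at most $24j^4$ arms, and all its points lie within distance $70j^6\gamma_02^{j^2}$ of $x^0$.

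Define
$$u_j=2\sigma_g(n2^j)^{-\kappa}+\sqrt{L\Delta}\,2^{-3j/4},\qquad R_j=2^{3j/4}\sqrt{\Delta/L}.$$
Call epoch $j$ *mature* if
$$j\ge4,\qquad\alpha2^j\ge4j^2\Lambda,\qquad\gamma_0\le R_j,\qquad\chi\le2^{j^2/2}.\tag{7}$$
Every epoch after a mature one is mature. Lemmas 4–9 concern a mature epoch $j$. Statements about a routine are conditional on the history before it starts.

**Lemma 4 (Tests)** *For $\lambda\ge1$, each of the following fails with probability at most $4^{-j}\lambda^{-2}$, where $\|y-z\|\le\ell$:*
$$\big|\mathrm{Norm}(w)-\|\nabla f(w)\|\big|\le16\lambda u_j,\qquad\big|\mathrm{Drop}(z,y)-(f(z)-f(y))\big|\le16\lambda\ell\big(u_j+L\ell2^{-3j/2}\big).\tag{8}$$

**Proof** The vector $g$ produced by Probe$(x,y)$ differs from $I=\int_0^1\nabla f(x+s(y-x))\,ds$ by three errors.

The oracle error has expected norm at most $2\sigma_g(nb)^{-\kappa}$, by (4).

The quadrature error is an average of $nb$ independent centered vectors of norm at most $L\|y-x\|/b$. Its expected norm is at most $L\|y-x\|b^{-3/2}$.

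By (7), the compression error satisfies
$$\begin{aligned}\frac1n\sum_i\mathbb E\|v_i-g_i\|&\le\exp(-2j^2)\big(\sigma_g+\zeta+70j^6L\gamma_02^{j^2}\big)\\&\le\exp(-2j^2)\big(2^{j^2/2}+70j^62^{j^2+3j/4}\big)\sqrt{L\Delta}\le2^{-3j/4}\sqrt{L\Delta}.\end{aligned}\tag{9}$$

Thus $\mathbb E\|g-I\|\le u_j+L\|y-x\|2^{-3j/2}$. Also $\langle I,x-y\rangle=f(x)-f(y)$. By Markov's inequality, each probe violates the relevant bound in (8) with conditional probability at most $1/(16\lambda)$. The median violates it only if $j+1$ probes do. This has probability at most $\binom{2j+1}{j+1}(16\lambda)^{-j-1}\le4^{-j}\lambda^{-2}$. ■

Call an arm *ε-tuned* if $\gamma=\ell r/N\le\varepsilon/L$, $r\ge r(\varepsilon)$, and η is the largest grid value not exceeding $\eta(\varepsilon)$.

**Lemma 5 (Tracking)** *Let $\varepsilon\ge u_j$. In a run with an ε-tuned arm, the vector $g^k$ used at step $k$ satisfies $\mathbb E\|g^k-\nabla f(x_k)\|\le28\varepsilon$.*

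**Proof** Put $e_i^k=v_i^k-\nabla f_i(x_k)$. Each Hessian-vector product has conditional mean $\nabla f_i(x_{k+1})-\nabla f_i(x_k)$. Its deviation from this mean has $L^p$ norm at most $(\sigma_h+2L)\gamma=H\gamma$. Hence
$$e_i^{k+1}=(1-\eta)e_i^k+\frac1r\sum_{s=1}^rX_{i,s}^k,\qquad\big(\mathbb E\|X_{i,s}^k\|^p\big)^{1/p}\le W:=(1-\eta)H\gamma+\eta\sigma_g,\tag{10}$$
where the $X_{i,s}^k$ are independent and centered given the history before step $k$.

*Step 1) Parameters.* If $\eta(\varepsilon)=1$, then $\eta=1$ and $W=\sigma_g$. Otherwise $H\gamma\le\eta(\varepsilon)\sigma_g$. In both cases
$$W\le2\eta(\varepsilon)\sigma_g\le2H\varepsilon/L.$$
Moreover, either $\eta>\eta(\varepsilon)/2$, or $\eta=0$ and $K\le4^j<1/\eta(\varepsilon)$. So $\min\{K,1/\eta\}\le2/\eta(\varepsilon)$.

*Step 2) Momentum error.* Unroll (10), apply (4), and use $r\ge r(\varepsilon)$:
$$\mathbb E\Big\|\frac1n\sum_ie_i^k\Big\|\le\frac{2\sigma_g}{(nb)^\kappa}+\frac{2W\min\{K,1/\eta\}^{1/p}}{(nr)^\kappa}\le\varepsilon+8\sigma_g\Big(\frac{\eta(\varepsilon)}{nr}\Big)^\kappa\le9\varepsilon.$$
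The same computation for one client gives $\mathbb E\|e_i^k\|\le9n^\kappa\varepsilon$.

*Step 3) Compression error.* Since $\mathbb E\|e_i^0\|\le\sigma_g$, induction in (10) gives $\eta\,\mathbb E\|e_i^k\|\le W$. Hence $\mathbb E\|e_i^{k+1}-e_i^k\|\le2W$. Together with Step 2, this yields
$$\mathbb E\|v_i^{k+1}-v_i^k\|\le L\gamma+\min\{2W,18n^\kappa\varepsilon\}\le19M\varepsilon.$$
Let $\mathcal V_k=\frac1n\sum_i\mathbb E\|v_i^k-g_i^k\|$. As $r\ge\Lambda/\alpha$, we have $\mathcal V_{k+1}\le(\mathcal V_k+19M\varepsilon)/(2M)$. By (9), $\mathcal V_0\le\varepsilon$, so $\mathcal V_k\le19\varepsilon$ for all $k$. Adding the bound of Step 2 proves the claim. ■

Let $G$ be the smallest *true* gradient norm in the pool at the start of a trial. Let $G_j$ be this minimum at the end of epoch $j$, so $G\ge G_j$. An arm is *safe* at a trial if it is ε-tuned for some $\varepsilon\in[u_j,2^{-16}G]$. A trial is *good* if
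$$\|\nabla f(w)\|\le G/4\qquad\text{or}\qquad f(z)-f(y)\ge G\ell/32.$$

**Lemma 6** *A trial with a safe arm is good with probability at least $2/3$.*

**Proof** Let $A$ and $E$ be the averages of $\|\nabla f(x_k)\|$ and $\|g^k-\nabla f(x_k)\|$ over $k<K$. Summing (5) gives $f(z)-f(y)\ge\ell(A-2E-\varepsilon/2)$.

By Lemma 5, $\mathbb P(E>168\varepsilon)\le1/6$. Markov's inequality over the choice of $w$ gives $\mathbb P(A<G/24,\ \|\nabla f(w)\|>G/4)\le1/6$. Outside these two events, either $\|\nabla f(w)\|\le G/4$, or $f(z)-f(y)\ge\ell(G/24-337\varepsilon)\ge G\ell/32$. ■

Give each arm a *virtual credit* $Y$, initially $2j$. It changes only when the arm is played while safe: by $+1$ if the trial is good, and by $-1$ otherwise. Let $\mathcal E_j$ be the event that no virtual credit reaches zero and all tests of epoch $j$ satisfy (8) with $\lambda=1$.

**Lemma 7** *$\mathbb P(\mathcal E_j^c)\le165j^64^{-j}$.*

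**Proof** Since $\frac23\cdot\frac12+\frac13\cdot2=1$, Lemma 6 makes $2^{-Y}$ a nonnegative supermartingale. By the maximal inequality, it reaches $1$ with probability at most $4^{-j}$. Take a union bound over arms and tests. ■

Call epoch $j$ *regular* if $G_j\ge2^{16}j^2u_j$. In a regular epoch put
$$\delta=32u_j\le G_j/(2^{11}j^2).$$
On $\mathcal E_j$, the value $\hat G$ is always within δ of the smallest true gradient norm in the current pool.

**Lemma 8 (Progress is real and permanent)** *Suppose that $\mathcal E_j$ holds and epoch $j$ is regular.*

*(a) Every length tested in epoch $j$ satisfies $\ell\le R_j$, and its Drop error is at most $\delta\ell$. Every link on the final path of the epoch satisfies*
$$f(z)-f(y)\ge(\tau_jG_j-2\delta)\ell\ge G_j\ell/128.\tag{11}$$

*(b) If $\mathcal E_k$ holds for all $k>j$, none of these links is ever deleted.*

**Proof** (a) If $\ell\le R_j$, then $L\ell2^{-3j/2}\le u_j$, so the Drop error is at most $\delta\ell$. If such a link passes its test, then (11) follows from $\hat G\ge G_j-\delta$.

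We prove $\ell\le R_j$ by induction over the Drop tests of the epoch. Every tested link, old or new, has length at most $\gamma_0$ or at most twice the length $\ell'$ of one of its predecessors on the path. This holds when the link is created, and deleting a suffix preserves it.

All these predecessors have passed a test in epoch $j$, so by induction they satisfy (11). They form a path from $x^0$, so their decreases sum to at most Δ. Thus $2\ell'\le256\Delta/G_j\le R_j$. Also $\gamma_0\le R_j$ by (7).

(b) In epoch $k>j$ we have $\hat G\le G_j+\delta$, because the pool only grows and $u_k\le u_j$. The Drop error of each link in question is still at most $\delta\ell$. Furthermore,
$$(\tau_j-\tau_k)G_j\ge\frac{G_j}{64j(j+1)}\ge16\delta.$$
By (11), $\mathrm{Drop}(z,y)\ge(\tau_jG_j-3\delta)\ell\ge\tau_k\hat G\ell$. These links form a prefix of the path and all pass, so all are kept. ■

**Lemma 9 (Descent inequality)** *Suppose that $\mathcal E_j$ holds and epoch $j$ is regular. The links appended in epoch $j$ decrease $f$ by at least $j^72^j\phi(2^{-16}G_j)$ in total.*

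**Proof** Put $\varepsilon=2^{-16}G_j\ge u_j$.

*Step 1) Tuned arms exist.* By (7) and $\varepsilon\ge\sigma_g(n2^j)^{-\kappa}$, we have $r(\varepsilon)\le2^j$. Choose a grid value $r^\circ\in[r(\varepsilon),2r(\varepsilon)]$, and let $\eta^\circ$ be the largest grid value at most $\eta(\varepsilon)$. Set
$$\ell^*=\frac{N\varepsilon}{Lr^\circ}\ge\frac\varepsilon L\ge2^{-3j/2}R_j\ge\gamma_02^{-j^2}.$$
Let $\ell^\circ$ be the largest grid length at most $\ell^*$. Every arm $(\ell,r^\circ,\eta^\circ)$ with $\ell\le\ell^\circ$ is ε-tuned, and so is safe throughout the epoch.

*Step 2) They keep their credit.* Every good trial succeeds. Indeed, in the first case of the definition, $\mathrm{Norm}(w)\le G/4+\delta\le\hat G/2$. In the second case, since $\tau_j\le5/256$,
$$\mathrm{Drop}(z,y)\ge(G/32-\delta)\ell\ge\tau_j\hat G\ell.$$
The credit of each arm from Step 1 is therefore at least its virtual credit, which stays positive. The cap is $\gamma_0$ times a nonnegative power of two. So no trial is skipped, and every trial has $\ell\ge\min\{\text{cap},\ell^\circ\}$.

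*Step 3) Counting.* Credits never become negative, and they initially total at most $48j^5$. Failures thus exceed successes by at most $48j^5$, so at least $6j^5$ trials succeed.

At most $j$ trials halve $\hat G$, since $\hat G$ starts below $3\sqrt{L\Delta}$ and stays above $G_j/2$. An appended link with $\ell<\ell^\circ$ has ℓ equal to the cap, and doubles the cap. This happens at most $j^2$ times. Hence at least $j^5$ appended links have $\ell\ge\ell^\circ$.

*Step 4) The decrease.* By Lemma 8 and (7), $\ell^\circ\le R_j\le\gamma_02^{j^2/2+3j/4}<\gamma_02^{j^2}$. So $\ell^\circ$ is not the largest grid length, and $\ell^\circ>\ell^*/2$. By (11), each of the $j^5$ links decreases $f$ by at least
$$\frac{G_j\ell^*}{256}=\frac{256N\varepsilon^2}{Lr^\circ}\ge N\phi(\varepsilon).$$
The other appended links also decrease $f$, and $j^5N=j^72^j$. ■

### D.1. Proof of Theorem 1

Let $j=j(t)$ be the last epoch completed by round $t\ge T_0$. Then
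$$j^72^j\le t\le Cj^72^j.\tag{12}$$
This gives $2^j/j^2\ge t/(C\log^9t)$. It also gives $2^{3j/2}\ge t$ once $t$ exceeds an absolute constant. With the constants in $T_0$ large enough, these two inequalities imply (7).

Set $D_j=j^72^j\phi(2^{-16}G_j)$ if epoch $j$ is regular, and $D_j=0$ otherwise. Put
$$\bar D_j=D_j+\Delta j^{11}2^{-j/2},\qquad B_j=\phi^{-1}\Big(\frac{\bar D_j}{j^72^j}\Big)+\frac{2j^2\sigma_g}{(n2^j)^\kappa}.$$
By (6), $j^2u_j\le B_j$. Hence $G_j\le2^{16}B_j$, whether or not the epoch is regular. If $Z_j$ is the largest Norm error in epoch $j$, the output rule gives
$$G_j\le\|\nabla f(\hat x_t)\|\le G_j+2Z_j.\tag{13}$$

*High probability.* Let $J=j(T)$. By Lemma 7 and (12), all events $\mathcal E_j$ with $j\ge J$ hold with probability at least $1-CJ^64^{-J}\ge1-1/T$. Assume that they do.

By Lemma 8(b), the final path of any regular epoch contains all links appended in earlier regular epochs from $J$ on. By Lemma 8(a), every link on that path decreases $f$. Lemma 9 therefore gives
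$$\sum_{j\ge J}D_j\le\Delta,\qquad\text{and so}\qquad\sum_{j\ge J}\bar D_j\le C\Delta.$$
By (12), $\sum_{t:j(t)=j}1/t\le C$. For a large absolute constant $C_1$, the numbers $\Delta_t=\bar D_{j(t)}/C_1$ thus have the stated properties.

Since $Z_j\le16u_j$, inequality (13) gives $\|\nabla f(\hat x_t)\|\le CB_j$. Now (3) follows from (6), (12) and $j^{2+7\kappa}\le C\log^6t$.

*Expectation.* Integrating the tail bound of Lemma 4 and using Lemma 7, we get
$$\mathbb EZ_j\le16u_j(1+141j^64^{-j})\le Cu_j,\qquad\mathbb E[G_j\mathbf 1_{\mathcal E_j^c}]\le165j^64^{-j}\sqrt{2L\Delta}\le Cu_j.\tag{14}$$
On $\mathcal E_j$ alone, Lemmas 8(a) and 9 give $D_j\le\Delta$. So both $G_j\mathbf 1_{\mathcal E_j}$ and $u_j$ are bounded by the right side of (3) with Δ in place of $\Delta_t$. Taking expectations in (13) finishes the proof. ■

### D.2. Proof of Corollary 2

On a fixed problem, (2) gives $\phi^{-1}(y)=\mathcal O(y^{1/\nu})$ as $y\to0$. Also $\kappa\nu>1$. The event in Theorem 1 has probability tending to one, so almost surely it occurs for some $T$. Then
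$$\|\nabla f(\hat x_t)\|^\nu=\mathcal O\big(\Delta_t/t+t^{-\kappa\nu}\log^{6\nu}t\big).$$
The right side is summable and is $o(1/t)$.

For the expectation, $t^{1/\nu}G_j\mathbf 1_{\mathcal E_j}$ is bounded by a deterministic constant, as shown in D.1. It tends to zero almost surely by (13), and hence in mean by dominated convergence. The terms in (14) are $o(t^{-1/\nu})$, so (13) gives the claim. ■

## Appendix E. Lower Bounds

Fix a smooth nondecreasing function ψ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let
$$\Phi(v)=\pi+2\arctan v,\qquad\omega(u,v)=\psi(-u)\Phi(-v)-\psi(u)\Phi(v).$$
A *chain* with positive nonincreasing slopes $s_k$ and widths $w_k$ is the function $F=\sum_{k\ge1}F_k$, where
$$F_k(x)=s_kw_k\,\omega(x_{k-1}/w_{k-1},\ x_k/w_k),\qquad x_0/w_0:=1.$$
In this appendix, $x_k$ denotes a coordinate.

**Lemma 10** *A chain has the following properties.*

*(a) $|F_k|\le Cs_kw_k$, $\|\nabla F_k\|\le Cs_k$ and $\|\nabla^2F_k\|\le Cs_k/w_k$. Any sum of distinct terms is $C\sup_k(s_k/w_k)$-smooth.*

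*(b) If $|x_{k-1}|\le w_{k-1}/2$, then $\nabla F_k(x)=0$ and $\nabla^2F_k(x)=0$.*

*(c) If $x_k=0$, then $\|\nabla F(x)\|\ge s_k$.*

**Proof** The function ω and its first two derivatives are bounded, $w_{k-1}\ge w_k$, and the Hessians are tridiagonal. This gives (a). Part (b) holds because ψ and its derivatives vanish on $(-\infty,1/2]$.

Both partial derivatives of ω are nonpositive, and $\partial_v\omega\le-1$ when $|u|\ge1\ge|v|$. For the first $l\le k$ with $|x_l|<w_l$, it follows that $\partial_lF(x)\le-s_l\le-s_k$. ■

### E.1. Proof of Theorem 3

*Step 1) Levels.* Let $a_m=2^{-m}\varepsilon_1$ for $m\ge0$. Let $m(t)$ be the least $m$ with $a_m\le\varepsilon_t$, and put $t_m=\#\{t\le T:\varepsilon_t\ge a_m\}$. The summability hypothesis makes $t_m$ finite. We have $t\le t_{m(t)}$ and $\varepsilon_t\le2a_{m(t)}$. We use the levels $m\le m(T)$, or all levels if $T=\infty$.

- If $r_0(a_m)=1/\alpha$, call $m$ a *communication level*. Set $\lambda_m=a_m/L$ and $\mu_m=\alpha$.
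- Otherwise call $m$ a *noise level*. Then $\rho_m:=(a_m/\sigma_g)^{1/\kappa}<1$. Set $\lambda_m=\max\{a_m/L,\sigma_g/\sigma_h\}$ and $\mu_m=n\rho_m$.

In both cases $\mu_ma_m\lambda_m=\phi_0(a_m)$.

*Step 2) Functions.* Level $m$ contributes $K_m=\lceil3\mu_mt_m\rceil+m+2$ consecutive terms of slope $2ca_m$ and width $\lambda_m$. In increasing order of $m$, the communication levels form one chain and the noise levels form another, on disjoint coordinates. Let $f$ be the sum of the two chains.

Every client holds the noise chain. A group of $\lfloor n/2\rfloor$ clients holds the odd terms of the communication chain, and the other clients hold the even terms. These terms are multiplied by $n$ divided by the group size, which is at most $3$. The $f_i$ then average to $f$, and they are $CcL$-smooth by Lemma 10(a).

Since $\phi_0(a/2)\le\phi_0(a)/4$,
$$\sum_mt_m\phi_0(a_m)=\sum_{t\le T}\sum_{m\ge m(t)}\phi_0(a_m)\le\tfrac43\Delta.$$
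The hypothesis on $\varepsilon_1$ gives $a_m\lambda_m\le2^{-m}\Delta$. Therefore
$$\sum_mK_ma_m\lambda_m\le3\sum_mt_m\phi_0(a_m)+\Delta\sum_m(m+3)2^{-m}\le12\Delta,$$
and $f(0)-\inf f\le Cc\Delta$.

If $T=\infty$, only finitely many levels are communication levels, so the widths are bounded below. The series for $f_i$ and its first two derivatives then converge uniformly.

*Step 3) Oracles and compressors.* At a point $x$, let $k(x)$ be the largest index $k$ of the noise chain such that $k=1$ or $|x_{k-1}|>w_{k-1}/2$. Let $m$ be its level. The oracles multiply the derivatives of $F_{k(x)}$ by $\mathbf 1\{\xi\le\rho_m\}/\rho_m$, with ξ uniform on $[0,1]$, and return all other terms exactly. If there is no such largest index, they are exact.

The multiplier has mean $1$, and its deviation from $1$ has $L^p$ norm at most $2\rho_m^{-\kappa}=2\sigma_g/a_m$. By Lemma 10(a), the gradient noise is at most $Cc\sigma_g$ and the Hessian noise is at most $Cc\sigma_g/\lambda_m\le Cc\sigma_h$. For a small enough absolute constant $c$, Assumptions 1 and 2 hold.

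In round $t$, all clients use $\mathcal C(v)=\beta_tv$, where the $\beta_t$ are independent Bernoulli$(\alpha)$ variables. This satisfies Assumption 3.

*Step 4) Progress.* In the noise chain, let $P$ be the largest coordinate known to any party. By Lemma 10(b), only $F_{P+1}$ can reveal a larger one. If its derivatives at a query are nonzero, then $k(x)=P+1$. So a query raises $P$ by at most one, and only when $\xi\le\rho_m$, where $m$ is the level of $P+1$.

In the communication chain, let $P$ be the largest coordinate known to the server. A client can discover coordinate $k>1$ from its oracle only if it holds $F_k$ and knows coordinate $k-1$. Such a client does not hold $F_{k-1}$, so it must have learned $k-1$ from the server. Hence no client knows a coordinate beyond $P+1$. A round raises $P$ by at most one, and only when $\beta_t=1$.

Suppose that the server knows the last coordinate of level $m$ by round $t_m$. Then $S_m\ge K_m$, where $S_m$ counts the following events in the first $t_m$ rounds: samples with $\xi\le\rho_m$ for a noise level, and rounds with $\beta_t=1$ for a communication level.

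Draw all $2n$ samples of each round in advance. Then $S_m$ is binomial with mean at most $2\mu_mt_m$, so
$$\mathbb P(S_m\ge K_m)\le2^{-K_m}\,\mathbb E\,2^{S_m}\le2^{-K_m}\exp(2\mu_mt_m)\le2^{-m-2}.$$

With probability at least $1/2$, we thus have $S_m<K_m$ for every level. On this event, for every $t\le T$, the last coordinate of level $m(t)$ vanishes in $\hat x_t$. Lemma 10(c) gives $\|\nabla f(\hat x_t)\|\ge2ca_{m(t)}\ge c\,\varepsilon_t$. ■
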